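# The Price of Non-stationary Online Learning with Decisions on Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal dynamic regret and adaptive regret can be attained with one projection per round, which suggests that robustness to non-stationarity is computationally free. We show that this depends on a decision being due in every round. Suppose that a loss arrives in each of $T$ rounds, but a decision is requested only once in every $B$ rounds, at a random time. Optimal static regret still costs one projection per decision. We prove that $\widetilde O(\sqrt{T(1+P_T)})$ dynamic regret costs $\widetilde\Theta(\sqrt B)$ projections per decision, whereas strongly adaptive regret costs only $O(\log^2T)$. More precisely, with $n=T/B$ decisions, $q\ge2$ projections per decision and path length $P$, the minimax dynamic regret is

$$
\Theta\Big(\sqrt{T(1+P)}+T^{2/3}\Big(\frac Pq\min\Big\{1,\frac{1+P}{n}\Big\}\Big)^{1/3}\Big).
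$$

The lower bound holds for all randomized algorithms with unlimited time and memory, even if one projection may minimize an arbitrary convex function over the domain. For $P=1$, a single decision at the optimal rate requires $\Omega(\sqrt T)$ projections, and polynomially many are needed already in dimension three.

## 1 Introduction

An online learner with small static regret competes with the best fixed decision. When the environment changes, every fixed decision may be poor, so stronger performance measures are used. This paper asks how much computation those measures require.

We work with online convex optimization. In round $t\in[T]$ the learner chooses $x_t$ in a convex domain $\mathcal X\subseteq\mathbb R^d$, and a convex loss $f_t$ is then revealed.

### 1.1 Regret Measures for Changing Environments

For an interval $I=[r,s]$ and comparators $u_t\in\mathcal X$, let

$$
\mathrm{Reg}_I=\sum_{t\in I}\big(f_t(x_t)-f_t(u_t)\big),\qquad P_I=\sum_{t=r+1}^{s}\|u_t-u_{t-1}\|,
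$$

and write $P_T$ for $P_{[T]}$. All norms are Euclidean.

*Dynamic regret* (Zinkevich, 2003) takes $I=[T]$ and has minimax rate $\sqrt{T(1+P_T)}$ (Zhang et al., 2018). *Adaptive regret* (Hazan and Seshadhri, 2009; Daniely et al., 2015) takes every interval with a fixed comparator, and $O(\sqrt{|I|\log T})$ is attainable (Jun et al., 2017). *Interval dynamic regret* (Zhang et al., 2020; Cutkosky, 2020) takes every interval and every comparator sequence.

### 1.2 Projection Complexity with Decisions on Demand

On a complicated domain, projections dominate the running time. Zhao, Xie, Zhang and Zhou (2025) showed that one projection per round suffices for all three measures. They asked what overhead non-stationarity makes unavoidable, and whether an information-theoretic argument can establish it.

When every round calls for a decision, the projection that produces it can also be used for learning. This conceals the cost of learning itself. Data, however, often arrive much more frequently than decisions are needed. We therefore separate the two.

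**Protocol.** The horizon consists of $n$ periods of $B$ rounds, so $T=nB$. The domain, losses and comparators are fixed in advance. In each period one round is chosen uniformly and independently, and these rounds form the request set $\mathcal R$. The learner sees $f_t$ after every round, but submits $x_t\in\mathcal X$ only when $t\in\mathcal R$. We measure

$$
\text{D-Reg}=B\cdot\mathbb E\sum_{t\in\mathcal R}\big(f_t(x_t)-f_t(u_t)\big). \tag{1}
$$

The learner has *projection complexity* $q$ if, on every instance, it makes at most $qn$ projections in expectation. It may make them at any time and remember all the answers.

The case $B=1$ is the standard protocol. Our algorithms define a sequence $x_1,\dots,x_T$ that does not depend on $\mathcal R$ and compute only the requested entries. For them, (1) is the ordinary expected regret of that sequence.

For static regret and linear losses $\langle g_t,\cdot\rangle$, lazy gradient descent submits $x_t=\Pi_{\mathcal X}[-\eta\sum_{s<t}g_s]$. It has regret $O(\sqrt T)$ and projection complexity $1$ for every $B$ (Zinkevich, 2003). Any larger cost is therefore due to non-stationarity.

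### 1.3 Our Contributions and Techniques

We determine the minimax dynamic regret as a function of $T,n,q,P$, up to absolute constants. The cost of dynamic regret is polynomial, while that of adaptive regret is at most polylogarithmic. Table 1 compares the results with earlier methods run as stated. To our knowledge, this is the first polynomial separation in projection complexity between dynamic regret and either static or adaptive regret.

**Table 1.** Projections per decision. The rows for a known path length assume $P\ge1$.

| Measure | Reference | # Proj | Regret bound |
|---|---|---|---|
| Static | Zinkevich (2003) | $1$ | $O(\sqrt T)$ |
| Dynamic, known $P$ | Mhaisen and Iosifidis (2026) | $O(1+\sqrt{TP}/n)$ | $O(\sqrt{TP})$ |
| | Theorems 1 and 2 | $\Theta(1+\sqrt{T/P}\min\{1,P/n\})$ | $O(\sqrt{TP})$ |
| Adaptive | Zhao et al. (2025) | $B$ | $O(\sqrt{\lvert I\rvert\log T})$ |
| | Theorem 4 | $O(\log^2T)$ | $O(\sqrt{\lvert I\rvert\log T})$ |
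| Interval dynamic | Zhao et al. (2025) | $B$ | $O(\sqrt{\lvert I\rvert(\log T+P_I)})$ |
| | Theorem 5 and Corollary 1 | $\widetilde\Theta(\sqrt B)$ | $O(\sqrt{\lvert I\rvert(1+P_I)\log T})$ |

The main technical contribution is the lower bound. We construct a domain with many hidden facets, such that one projection uncovers at most one of them. The comparator visits the facets in turn by very small moves. Each facet is a noisy sample of the comparator's location, while the losses are independent of that location. Learning thus becomes mean estimation with one sample per projection.

The algorithms use two devices. Sampling one block of past losses replaces a long chain of projections. For the ensemble, we replace each loss by an upper bound whose sums telescope, so that the meta-algorithm can compute its weights without the intermediate decisions.

### 1.4 Assumptions

**Assumption 1 (Lipschitz losses).** Each $f_t:\mathbb R^d\to\mathbb R$ is convex and is $1$-Lipschitz on $\mathcal X$.

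**Assumption 2 (bounded domain).** The set $\mathcal X$ is compact and convex, contains the origin, and has diameter at most $1$.

**Assumption 3 (oracle access).** The learner accesses $\mathcal X$ only through projections. A projection takes a convex function $\Psi:\mathbb R^d\to\mathbb R$ and returns its minimizer over $\mathcal X$ of least norm.

All results use these assumptions, and other scales follow by rescaling. The oracle includes Euclidean projection, Mahalanobis projection and linear optimization. Our lower bounds hold against this full oracle and use only linear losses. For linear losses, our algorithms use only Euclidean projections. For general convex losses, each of their calls is a regularized empirical risk minimization.

### 1.5 Paper Outline

Sections 2, 3 and 4 treat dynamic, adaptive and interval dynamic regret. Section 5 gives two applications, and Section 6 concludes. The theorems are proved in the appendices.

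## 2 Dynamic Regret Minimization

For $0\le P\le T$ and an integer $q\ge1$, define

$$
\Phi=\sqrt{T(1+P)}+T^{2/3}\Big(\frac Pq\min\Big\{1,\frac{1+P}{n}\Big\}\Big)^{1/3}.
$$

### 2.1 A Brief Review of Existing Methods

Projected gradient descent needs a projection to absorb each loss. So does the method of Zhao et al. (2025), because its surrogate gradient, which builds on Cutkosky and Orabona (2018) and Cutkosky (2020), uses the projected point.

Lazy gradient descent avoids these projections but can have linear dynamic regret (Jacobsen and Cutkosky, 2022). Restarting and discounting give rates of order $T^{2/3}$ (Besbes et al., 2015; Ahn et al., 2024).

The closest work is Mhaisen and Iosifidis (2026). They reset lazy gradient descent to its projected iterate every $\sqrt{T/P}$ rounds and obtain $O(\sqrt{T(1+P)})$ regret. They also show that longer phases fail within that family of algorithms. This leaves open what other algorithms can do, and what is achievable with fewer projections.

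### 2.2 An Efficient Algorithm for Every Projection Budget

For an *anchor* $a\in\mathcal X$ and an interval $J$, let $\mathrm{Prox}(a,J)$ and $V(a,J)$ be the minimizer and the minimum over $\mathcal X$ of

$$
\frac{\|x-a\|^2}{2\eta}+\sum_{s\in J}f_s(x).
$$

One projection gives both. For linear losses, $\mathrm{Prox}(a,J)=\Pi_{\mathcal X}[a-\eta\sum_{s\in J}g_s]$.

> **Algorithm 1** (sampled anchors). *Input:* a step size $\eta$ and positive integers $W,M,E$.
>
> 1. Divide time into blocks of $W$ rounds, epochs of $M$ blocks, and segments of $E$ epochs. Blocks that extend beyond $T$ are shortened or empty.
> 2. The first epoch of each segment has anchor $0$.
> 3. If an epoch has anchor $a$, draw one of its $M$ blocks $J$ uniformly. The next epoch of the segment has anchor $\mathrm{Prox}(a,J)$.
> 4. On a request at round $t$, compute any missing anchors of the current segment up to the current one, $a$. Submit $x_t=\mathrm{Prox}(a,[r,t-1])$, where $r$ is the first round of the current block.

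With $M=1$ and one segment, this is the update of Mhaisen and Iosifidis (2026). Moving an anchor to the solution of a sampled subproblem resembles variance reduction (Johnson and Zhang, 2013) and gradient-based meta-learning (Khodak et al., 2019).

**Theorem 1.** *Let $q\ge2$ and $0\le P\le T$. With the parameters in Appendix A.2, Algorithm 1 makes at most $qn$ projections and has $\text{D-Reg}=O(\Phi)$ against every comparator sequence with $P_T\le P$.*

### 2.3 Matching Lower Bound

**Theorem 2.** *Let $q\ge1$ and $0\le P\le T$. For every randomized learner with projection complexity $q$, there is an instance with linear losses, $P_T\le P$ and dimension $O(T\log(2T))$ on which $\text{D-Reg}=\Omega(\Phi)$. This holds even if $P$ and the request times are announced in advance.*

Theorems 1 and 2 identify $\Phi$ as the minimax rate. A polynomial cost persists in low dimension.

**Theorem 3.** *Let $T$ exceed an absolute constant. For every randomized learner with projection complexity $q\ge1$, there is an instance in $\mathbb R^3$ with linear losses and $P_T\le1$ on which*

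$$
\text{D-Reg}=\Omega\big((T/\log T)^{3/5}/\sqrt{qn}\big).
$$

*Hence regret $\widetilde O(\sqrt T)$ requires $\widetilde\Omega(T^{1/5})$ projections in total, even for one decision.*

**Remark 1.** The three-dimensional instance shows the mechanism. Start with a cylinder and cut many thin, disjoint strips from its side, each at an unknown tilt. During block $b$, the loss pushes the learner against facet $b$. A drift along the axis cancels the effect of the tilt, except for a small term common to all facets. This term determines which end of the cylinder is better. The losses do not reveal it, so the learner must inspect many facets.

**Remark 2.** Disjoint caps are a classical device for packing convex sets (Dudley, 1974). Hidden random directions are standard in oracle lower bounds (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016). Our construction adds the coupling between facets and losses, which makes an uncovered facet almost useless on its own.

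## 3 Adaptive Regret Minimization

### 3.1 A Brief Review of Existing Methods

Strongly adaptive methods run base-learners on dyadic intervals and weight them by their cumulative losses (Daniely et al., 2015; Jun et al., 2017). A lazy base-learner can produce its current decision with one projection. Its cumulative loss, however, depends on all its earlier decisions.

We use a meta-algorithm that has almost no regret to one designated expert (Even-Dar et al., 2008; Sani et al., 2014), applied successively across time scales as in Kapralov and Panigrahy (2011). The new requirement is that every stage must supply cumulative quantities in closed form.

### 3.2 An Efficient Algorithm for Adaptive Regret

In a block of Algorithm 1 with anchor $a$ and first round $r$, define the *charge* of round $t$ as

$$
\ell_t=V(a,[r,t])-V(a,[r,t-1])+\eta/2. \tag{2}
$$

Lemma 1 below shows that $\ell_t\ge f_t(x_t)$. Charges telescope, so one projection gives their sum over any prefix of the block.

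**Scheduling.** Let $T\ge3$ and $K=\lceil\log_2T\rceil$. Level $j\in\{0,\dots,K\}$ partitions $[2^K]$ into consecutive intervals of length $2^j$, called dyadic.

**Base-algorithm.** Level $j$ runs Algorithm 1 with these intervals as segments, $M=1$, $\eta=2^{-j/2}$, and a block length $W_j$ dividing $2^j$. Denote its decisions by $x_t^j$ and its charges by $\ell_t^j$.

**Meta-algorithm.** Consider a level-$j$ interval starting at $s_j$, inside a level-$(j+1)$ interval starting at $s_{j+1}$. For $s_j\le\tau\le s_j+2^j$, put $A_j(\tau)=\sum_{s=s_j}^{\tau-1}\ell_s^j$. Let $\beta_j=\min\{1/8,\sqrt{2^{-j}\ln T}\}$ and $\widehat A_K=A_K$. For $j<K$, define

$$
\begin{aligned}
\Delta_j(\tau)&=\widehat A_{j+1}(\tau)-\widehat A_{j+1}(s_j),\\
Z_j(\tau)&=1+T^{-1}\exp\big(\beta_j(\Delta_j(\tau)-A_j(\tau))-4\beta_j^2(\tau-s_j)\big),\\
\widehat A_j(\tau)&=\Delta_j(\tau)-\beta_j^{-1}\ln\big(Z_j(\tau)/Z_j(s_j)\big).
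\end{aligned}\tag{3}
$$

> **Algorithm 2** (ensemble on demand). On a request at round $t$:
>
> 1. Let $s_K\le\dots\le s_0=t$ be the first rounds of the dyadic intervals containing $t$.
> 2. For every $j$, compute $x_t^j$ and $A_j(\tau)$ for $\tau\in\{s_j,\dots,s_0\}$.
> 3. Set $y_t^K=x_t^K$. For $j=K-1,\dots,0$, evaluate (3) at these values of $\tau$ and set
> $$y_t^j=\frac{1}{Z_j(t)}\,y_t^{j+1}+\Big(1-\frac1{Z_j(t)}\Big)x_t^j.$$
> 4. Submit $x_t=y_t^0$.

**Theorem 4.** *With $W_j=2^j$, Algorithm 2 makes $O(\log^2T)$ projections per request and none between requests. For every loss sequence, interval $I\subseteq[T]$ and fixed comparator, its decision sequence satisfies $\mathrm{Reg}_I=O(\sqrt{|I|\log T})$.*

**Remark 3.** Recent reductions derive dynamic regret from switching or interval regret (Y. Wang et al., 2026; Y.-H. Wang et al., 2026). By Theorems 2 and 4, no reduction from adaptive to near-optimal dynamic regret can preserve projection complexity up to polylogarithmic factors when decisions are sparse.

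## 4 Interval Dynamic Regret Minimization

Theorem 1 is tuned to $P$. Shortening the blocks in Algorithm 2 removes this requirement and gives a guarantee on every interval.

**Theorem 5.** *With $W_j=2^{\lfloor j/2\rfloor}$, Algorithm 2 has projection complexity $O(\sqrt B+\log^2T)$. For every loss sequence, interval $I\subseteq[T]$ and comparator sequence,*

$$
\mathrm{Reg}_I=O\big(\sqrt{|I|(1+P_I)\log T}\big).
$$

This projection complexity is optimal up to logarithmic factors, even if only the whole horizon is considered.

**Corollary 1.** *A learner with $\text{D-Reg}\le\rho\sqrt{T(1+P_T)}$ on all instances has projection complexity $\Omega(\sqrt B/\rho^3)$.*

Indeed, Theorem 2 with $P=n$ gives $T^{2/3}(n/q)^{1/3}=O(\rho\sqrt{Tn})$, and cubing proves the claim.

## 5 Applications

### 5.1 Limits of Lazy Methods in the Standard Protocol

The case $n=1$ also constrains algorithms that decide in every round.

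**Corollary 2.** *Suppose that, on linear losses, each decision of an algorithm can be computed from the past losses and its random seed with at most $q$ projections. Then its worst-case expected dynamic regret over $P_T\le P$ is $\Omega(\sqrt{T(1+P)}+T^{2/3}(P/q)^{1/3})$.*

Such an algorithm is a learner for $n=1$ with the same expected regret, so Theorem 2 applies.

The case $q=1$ covers follow-the-regularized-leader with any convex regularizer, discounting, window or restart rule chosen without further access to the domain. None of these can improve on $T^{2/3}P^{1/3}$. For $P\ge1$, the optimal rate requires decisions that depend on $\Omega(\sqrt{T/P})$ projections.

### 5.2 Online Principal Component Analysis

In rank-$r$ online PCA, the loss is $\operatorname{tr}((\mathbf I-U)X_t)$ for a data matrix with $\|X_t\|_F\le1$. The convex domain is $\{U:0\preceq U\preceq\mathbf I,\ \operatorname{tr}U=r\}$, of diameter at most $\sqrt{2r}$. A projection costs an eigendecomposition, and the method of Zhao et al. (2025) performs one for every data matrix.

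After translating and scaling the domain, Theorem 4 gives adaptive regret $O(\sqrt{r|I|\log T})$ with no eigendecomposition between requests and $O(\log^2T)$ per request. The usual unbiased rounding to a rank-$r$ projection matrix preserves this bound in expectation.

## 6 Conclusion

With decisions on demand, static regret costs one projection per decision, adaptive regret costs $O(\log^2T)$, and near-optimal dynamic regret for all path lengths costs $\widetilde\Theta(\sqrt B)$. For a given path length, we determined the full trade-off between projections and dynamic regret.

Two questions remain. We have no nontrivial lower bound on the projection complexity of adaptive regret. In fixed dimension, Theorem 3 shows a polynomial cost but does not determine its exponent.

## References

- K. Ahn, Z. Zhang, Y. Kook, Y. Dai. Understanding Adam optimizer via online learning of updates: Adam is FTRL in disguise. ICML, 2024.
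- O. Besbes, Y. Gur, A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 2015.
- A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. ICML, 2020.
- A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
- A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online learning. ICML, 2015.
- R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 1974.
- E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.
- E. Hazan, C. Seshadhri. Efficient learning algorithms for changing environments. ICML, 2009.
- A. Jacobsen, A. Cutkosky. Parameter-free mirror descent. COLT, 2022.
- R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NIPS, 2013.
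- K.-S. Jun, F. Orabona, S. Wright, R. Willett. Improved strongly adaptive online learning using coin betting. AISTATS, 2017.
- M. Kapralov, R. Panigrahy. Prediction strategies without loss. NIPS, 2011.
- M. Khodak, M.-F. Balcan, A. Talwalkar. Provable guarantees for gradient-based meta-learning. ICML, 2019.
- N. Mhaisen, G. Iosifidis. Partially lazy gradient descent for smoothed online learning. arXiv:2601.15984, 2026.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- A. Sani, G. Neu, A. Lazaric. Exploiting easy data in online optimization. NIPS, 2014.
- Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan, L. Zhang. From switching to dynamic regret: A simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.
- Y.-H. Wang, P. Zhao, Z.-H. Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NIPS, 2016.
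- L. Zhang, S. Lu, T. Yang. Minimizing dynamic regret and adaptive regret simultaneously. AISTATS, 2020.
- L. Zhang, S. Lu, Z.-H. Zhou. Adaptive online learning in dynamic environments. NeurIPS, 2018.
- P. Zhao, Y.-F. Xie, L. Zhang, Z.-H. Zhou. Efficient methods for non-stationary online learning. *JMLR* 26, 2025. arXiv:2309.08911.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## Appendix A. Omitted Details for Dynamic Regret Minimization

### A.1 Key Lemmas

**Lemma 1.** *The charges (2) satisfy $f_t(x_t)\le\ell_t\le f_t(x_t)+\eta/2$.*

*Proof.* Strong convexity gives, for every $u\in\mathcal X$,

$$
V(a,J)\le\sum_{s\in J}f_s(u)+\frac{\|u-a\|^2-\|u-\mathrm{Prox}(a,J)\|^2}{2\eta}. \tag{4}
$$

Apply this with $J=[r,t-1]$ and $u=\mathrm{Prox}(a,[r,t])$. Writing $\theta=\|u-x_t\|$, we obtain

$$
V(a,[r,t])-V(a,[r,t-1])\ge f_t(u)+\frac{\theta^2}{2\eta}\ge f_t(x_t)-\theta+\frac{\theta^2}{2\eta}\ge f_t(x_t)-\frac\eta2.
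$$

For the upper bound, evaluate the objective defining $V(a,[r,t])$ at $x_t$. ∎

**Lemma 2.** *For every segment $I$ of Algorithm 1 and every fixed comparator sequence,*

$$
\mathbb E\sum_{t\in I}\big(\ell_t-f_t(u_t)\big)\le\frac{\eta|I|}2+(W-1)P_I+\frac{M(1+4P_I)}{2\eta}.
$$

*Proof.* Let $a_e$ be the anchor of epoch $e$, and let $\bar u_e$ be its first comparator. Let $p_e$ be the path length from the start of epoch $e$ to the start of the next epoch, or to the end of $I$ for the last nonempty epoch. Then $\sum_ep_e=P_I$.

Fix a nonempty block $J$ of epoch $e$ and put $a_J=\mathrm{Prox}(a_e,J)$. Apply (4) with $u$ the first comparator in $J$. Lipschitzness gives $\sum_{t\in J}(f_t(u)-f_t(u_t))\le(W-1)P_J$. The function $u\mapsto\|u-a_e\|^2-\|u-a_J\|^2$ is affine and $2$-Lipschitz, and $\|u-\bar u_e\|\le p_e$. Hence

$$
\sum_{t\in J}\big(\ell_t-f_t(u_t)\big)\le\frac{\eta|J|}2+(W-1)P_J+\frac{\|\bar u_e-a_e\|^2-\|\bar u_e-a_J\|^2+2p_e}{2\eta}.
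$$

This also holds for empty blocks, where $a_J=a_e$.

The next anchor $a_{e+1}$ is uniform among the $M$ points $a_J$. For the analysis, define it this way after the last epoch too. The last terms above therefore sum over the epoch, in expectation, to

$$
\frac M{2\eta}\,\mathbb E\big[\|\bar u_e-a_e\|^2-\|\bar u_e-a_{e+1}\|^2+2p_e\big].
$$

Since $\|\bar u_{e+1}-a_{e+1}\|^2\le\|\bar u_e-a_{e+1}\|^2+2p_e$, the brackets sum over $e$ to at most $1+4P_I$. ∎

### A.2 Proof of Theorem 1

Set

$$
S=\lfloor1+P\rfloor,\quad E=\Big\lfloor\frac{(q-1)n}{\min\{n,S\}}\Big\rfloor,\quad W=\Big\lceil\Big(\frac{T^2}{EP^2}\Big)^{1/3}\Big\rceil,\quad M=\Big\lceil\frac T{SEW}\Big\rceil,\quad\eta=\sqrt{\frac{5MS}T},
$$

with $W=T$ when $P=0$.

There are at most $S$ segments, and at most $\min\{n,S\}$ contain a request. The number of projections is thus at most $n+E\min\{n,S\}\le qn$.

Lemmas 1 and 2, together with $P\le S$, give

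$$
\text{D-Reg}\le(W-1)P+\sqrt{5MST}\le(W-1)P+\sqrt{5ST}+T\sqrt{\frac5{EW}}.
$$

For $P=0$ this is $O(\sqrt T)$. For $P>0$ it is at most $\sqrt{5ST}+4T^{2/3}(P/E)^{1/3}$. Finally, $q\ge2$ implies $E\ge qn/(4\min\{n,S\})$. ∎

## Appendix B. Omitted Details for the Lower Bounds

### B.1 Key Lemmas

**Lemma 3.** *Let $x$ be the oracle's answer to $\Psi$ on a compact convex set $\mathcal K$.*

*(i) The answer is also $x$ on every compact convex subset of $\mathcal K$ containing $x$.*

*(ii) If we add a linear constraint violated by $x$, and the set remains nonempty, the new answer satisfies that constraint with equality.*

*Proof.* The answer uniquely minimizes $(\Psi,\|\cdot\|^2)$ in lexicographic order, which gives (i). If the constraint in (ii) were slack, a small step from the new answer toward $x$ would be feasible. By convexity, it would be a strict lexicographic improvement. ∎

**The Gaussian model.** Both instances partition time into at most $m\le n$ phases, and each phase into blocks of at most $W$ rounds. Write $b(t)$ for the block of round $t$, and $i(b)$ or $i(t)$ for the phase. Set

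$$
Q=400qn,\qquad\kappa=\frac1{20}\sqrt{\frac mQ},\qquad\delta=\frac1{4\sqrt W},\qquad\varepsilon=\kappa\delta.
$$

Draw independent $N(0,\mathbf I_k/k)$ vectors $c_i$, $v_b$ and $\zeta_t$, one for each phase, block and round. Define

$$
h_t=\delta v_{b(t)}+\zeta_t,\qquad w_b=\delta v_b+\varepsilon c_{i(b)}.
$$

The vectors $h_t$ will appear in the losses, and the vectors $w_b$ will tilt the facets.

**The simulator.** We run the learner against a simulated oracle. The simulator knows the learner's seed and the request times, and reads $h_t$ after round $t$. To answer a projection, it may *open* one block, meaning that it reads $w_b$.

It stops if the learner asks for a $(Q+1)$-st projection, or if the transcript is impossible on any admissible instance. All remaining decisions are then set to zero. Each decision has a component in the unit ball of $\mathbb R^k$, denoted by $\tilde z_t$ in the simulated run.

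Which variable the simulator reads next is determined by what it has already read. Conditional laws given its knowledge are therefore the ordinary Gaussian conditional laws given the variables read.

**Lemma 4.** *Let $\mathcal H$ consist of the simulator's final knowledge and all the $h_t$. Given $\mathcal H$, each $c_i$ is Gaussian with covariance at most $\mathbf I_k/k$. The conditional means $\bar c_i$ satisfy $\sum_i\mathbb E\|\bar c_i\|^2\le m/200$.*

*Proof.* The $h_t$ are independent of the $c_i$. Given all the $h_t$, the vectors $\delta v_b$ are independent Gaussians with known means and covariances $\sigma_b^2\mathbf I_k/k$. If block $b$ has length $|b|$, then

$$
\sigma_b^2=\frac{\delta^2}{1+|b|\delta^2}\ge\frac{\delta^2}2.
$$

Opening $b$ thus reveals $\varepsilon c_{i(b)}$ plus independent Gaussian noise. If $Q_i$ blocks of phase $i$ are opened, the posterior covariance of $c_i$ is $\mathbf I_k/(k(1+\Lambda_i))$, where

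$$
\Lambda_i=\sum_{b\text{ opened in phase }i}\varepsilon^2/\sigma_b^2\le2\kappa^2Q_i.
$$

The law of total variance gives $\mathbb E\|\bar c_i\|^2=1-\mathbb E(1+\Lambda_i)^{-1}\le2\kappa^2\,\mathbb EQ_i$. Sum over $i$ and use $\sum_iQ_i\le Q$. ∎

### B.2 Proof of Theorem 2

**The first term.** We use the argument of Zhang et al. (2018). Take $\mathcal X=[-1/2,1/2]$ and $f_t(x)=\xi_tx$, with independent uniform signs $\xi_t$. The learner's expected loss is zero. Split time into $S=\min\{T,\lfloor1+P\rfloor\}$ nearly equal intervals, and let the comparator use the better endpoint on each. Its path length is at most $P$, and Khintchine's inequality gives regret $\Omega(\sqrt{TS})$.

**Parameters for the second term.** Let $m=\min\{n,1+\lfloor P/6\rfloor\}$. The second term of $\Phi$ is then $\Theta((\kappa T)^{2/3}P^{1/3})$. If $P=0$ or $P>10\kappa T$, it is $O(P)$ and is dominated by the first term. Otherwise set

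$$
W=\lceil(10\kappa T/P)^{2/3}\rceil,
$$

so that the second term is $\Theta(\varepsilon T)$. We may assume $\varepsilon\ge T^{-1/2}$, since the first term again dominates if not. This implies $Q\le T^2$.

Let $k=\lceil C\varepsilon^{-2}\ln T\rceil$ for a large absolute constant $C$. Each phase consists of $\lceil n/m\rceil$ periods, except that the last may be shorter. It therefore contains at most $2n/m$ requests. Cut each phase into blocks of length $W$, again allowing a shorter last block. Let $N\le T$ be the number of blocks.

**The instance.** The domain consists of all $(p,z)\in\mathbb R^N\times\mathbb R^k$ such that

$$
p\ge0,\qquad\sum_bp_b\le18\varepsilon,\qquad\|z\|\le1, \tag{5}
$$

$$
p_b\le13\varepsilon+\langle w_b,z\rangle\quad\text{for every block }b, \tag{6}
$$

$$
\langle h_t,z\rangle\ge-16\varepsilon\quad\text{for every round }t. \tag{7}
$$

It contains the origin, and $N+k=O(T\log T)$. With $\hat c_i=c_i/\|c_i\|$ and $e_b$ the standard basis vectors, define

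$$
f_t(p,z)=\langle h_t,z\rangle-p_{b(t)},\qquad u_t=\big(13.75\,\varepsilon\,e_{b(t)},\ \hat c_{i(t)}\big).
$$

Let $\mathcal V$ be the event that, for all $i,b,t$,

$$
\tfrac78\le\|c_i\|\le2,\qquad\|h_t\|\le2,\qquad|\langle v_b,\hat c_i\rangle|\le\varepsilon/8,\qquad|\langle h_t,\hat c_i\rangle|\le\varepsilon/4.
$$

Gaussian concentration and a union bound give $\Pr(\mathcal V^c)\le1/800$ for large $C$.

On $\mathcal V$, each $u_t$ is feasible. Constraints (5) and (7) are immediate. The right side of (6) is at least $(13-\frac18+\frac78)\varepsilon=13.75\varepsilon$ for $b=b(t)$, and it is positive for every other block.

The comparator moves by at most $20\varepsilon$ between blocks of one phase, and by at most $3$ between phases. Hence

$$
P_T\le20\varepsilon T/W+3(m-1)=5\kappa TW^{-3/2}+3(m-1)\le P.
$$

On $\mathcal V$, the diameter and the Lipschitz constant are at most $3$. Dividing the domain and the loss vectors by $3$ gives an admissible instance and divides regret by $9$. We keep the unscaled coordinates below.

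**Regret of a feasible point.** On $\mathcal V$ we have $f_t(u_t)\le-13.5\varepsilon$. For every $(p,z)\in\mathcal X$, constraint (6) then gives

$$
f_t(p,z)-f_t(u_t)\ge\frac\varepsilon2+\langle\zeta_t,z\rangle-\varepsilon\langle c_{i(t)},z\rangle. \tag{8}
$$

Constraints (5) and (7) give

$$
f_t(p,z)-f_t(u_t)\ge-21\varepsilon. \tag{9}
$$

**Most unknown constraints hold automatically.** At any moment, let $\mathcal K\supseteq\mathcal X$ be the set defined by (5), by (6) for opened blocks, and by (7) for rounds already seen.

*Claim.* Let $(p,z)\in\mathcal K$ be determined by the simulator's current knowledge. On $\mathcal V$, outside an event of probability at most $2Te^{-k\varepsilon^2/4}$, this point satisfies (7) for all rounds, and satisfies (6) for every unopened block with $p_b\le9\varepsilon$.

To prove the claim, condition on that knowledge and on all the $c_i$. Let $\mu_b$ be the conditional mean of $\delta v_b$. For unseen rounds $t$ and unopened blocks $b$, the variables

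$$
\langle h_t-\mu_{b(t)},z\rangle\qquad\text{and}\qquad\langle\delta v_b-\mu_b,z\rangle
$$

are centered Gaussians of variance at most $2/k$. Except with the stated probability, all of them are at least $-\varepsilon$. There are now two cases.

- If $b$ is opened, then $\mu_b=w_b-\varepsilon c_{i(b)}$. Constraint (6) and $p_b\ge0$ give $\langle\mu_b,z\rangle\ge-15\varepsilon$. Thus (7) holds for the unseen rounds of $b$.
- If $b$ is unopened and $j$ of its rounds have been seen, then $\mu_b=\frac{\delta^2}{1+j\delta^2}\sum_sh_s$, with the sum over those rounds. Their constraints (7) give $\langle\mu_b,z\rangle\ge-16\varepsilon W\delta^2=-\varepsilon$. Thus (7) holds for the unseen rounds of $b$. Moreover, $13\varepsilon+\langle w_b,z\rangle\ge(13-1-1-2)\varepsilon=9\varepsilon$.

This proves the claim.

**One projection opens at most one block.** Given $\Psi$, the simulator computes the answer $x^0$ on $\mathcal K$. If $p_b^0\le9\varepsilon$ for every unopened block, it returns $x^0$. The claim gives $x^0\in\mathcal X$, so this is the true answer by Lemma 3(i).

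Otherwise, (5) shows that exactly one unopened block $b$ has $p_b^0>9\varepsilon$. The simulator opens it, adds its constraint (6) to $\mathcal K$, and returns the new answer $x^1$. We show that $p_b^1\ge9\varepsilon$.

Let $x'$ be the answer on $\mathcal K\cap\{p_b\le9\varepsilon\}$, computed before opening $b$. Lemma 3(ii) gives $p_b'=9\varepsilon$. By the claim, $x'$ satisfies constraint (6) for $b$. If $p_b^1<9\varepsilon$, then both $x'$ and $x^1$ lie in the intersection of the two sets on which they were computed. Lemma 3(i) would give $x'=x^1$, a contradiction.

Consequently, (5) forces all other coordinates of $p^1$ to be at most $9\varepsilon$. Applying the claim after opening $b$ gives $x^1\in\mathcal X$. Hence $x^1$ is the true answer.

Let $\mathcal G\subseteq\mathcal V$ be the event that none of these applications of the claim fails and the real run makes at most $Q$ projections. On $\mathcal G$, the real and simulated runs agree. There are at most $2Q\le2T^2$ applications, so their total failure probability is at most $1/800$ for large $C$. By Markov's inequality, exceeding $Q$ projections on $\mathcal V$ has probability at most $1/400$. Therefore $\Pr(\mathcal G^c)\le1/200$.

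**Lower bound on the regret.** In the simulated run, $\tilde z_t$ is independent of $\zeta_t$, even given $\mathcal R$. Thus each request has $\mathbb E|\langle\zeta_t,\tilde z_t\rangle|\le k^{-1/2}$. Each $\tilde z_t$ is determined by $\mathcal H$, so Lemma 4 gives

$$
\frac1n\,\mathbb E\sum_{t\in\mathcal R}\langle c_{i(t)},\tilde z_t\rangle^2\le\frac2m\sum_i\mathbb E\|\bar c_i\|^2+\frac1k\le\frac1{100}+\frac1k.
$$

Use (8) on $\mathcal G$, use (9) on $\mathcal V\setminus\mathcal G$, and apply Cauchy–Schwarz:

$$
\frac1n\,\mathbb E\Big[\mathbf 1_{\mathcal V}\sum_{t\in\mathcal R}\big(f_t(x_t)-f_t(u_t)\big)\Big]\ge\frac{199\varepsilon}{400}-\frac{\varepsilon}{10}-\frac2{\sqrt k}-\frac{21\varepsilon}{200}\ge\frac\varepsilon4.
$$

The last step uses $k^{-1/2}\le\varepsilon/50$. The instance is independent of the requests and the seed. Some fixed instance in $\mathcal V$ therefore has $\text{D-Reg}\ge\varepsilon T/4$, which is $\varepsilon T/36$ after scaling. ∎

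### B.3 Proof of Theorem 3

**The instance.** Use the Gaussian model with $k=m=1$, and write $c=c_1$. Set

$$
\lambda=\sqrt{2\ln(2400T)},\qquad N=\lfloor(T/\lambda^2)^{1/5}\rfloor\ge2,\qquad W=\lceil T/N\rceil,\qquad\gamma=2\lambda\delta.
$$

Then $\gamma\le1/N^2$. Split time into $N$ nearly equal blocks, and let $e_b=(\cos(2\pi b/N),\sin(2\pi b/N))$. Define

$$
\mathcal X=\big\{(p,z)\in\mathbb R^2\times[-1,1]:\ \|p\|\le1,\ \ \langle e_b,p\rangle\le1-\gamma+w_bz\ \text{ for all }b\big\}
$$

and $f_t(p,z)=h_tz-\langle e_{b(t)},p\rangle$.

Let $\mathcal V$ be the event that $|c|$, all $|v_b|$ and all $|\zeta_t|$ are at most $\lambda$. A union bound gives $\Pr(\mathcal V^c)\le1/400$.

On $\mathcal V$ we have $|w_b|\le\gamma$. Constraint $b$ can therefore be tight or violated only when $p$ lies in the cap $\{\langle e_b,p\rangle\ge1-2\gamma\}$ of the unit disk. These caps are disjoint, because $2\gamma\le2/N^2<1-\cos(\pi/N)$.

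In block $b$, use the comparator $((1-\gamma+w_bs)e_b,\,s)$, where $s=\operatorname{sign}(c)$. It makes constraint $b$ tight and lies in cap $b$, so it is feasible. Its path length is at most $2\pi+2\gamma N\le8$.

Dividing the domain by $8$ and the loss vectors by $3\lambda$ gives an admissible instance with $P_T\le1$. In unscaled coordinates, every feasible $x_t=(p_t,z_t)$ satisfies

$$
f_t(x_t)-f_t(u_t)\ge\zeta_t(z_t-s)+\varepsilon(|c|-cz_t). \tag{10}
$$

**Simulation.** The simulator answers on the cylinder cut by the opened constraints. If the answer lies in the cap of an unopened block, it opens that block and recomputes. By Lemma 3, the new answer is unchanged or makes the new constraint tight. On $\mathcal V$ it therefore remains in the same cap and satisfies all other constraints. So the simulator's answers are correct on $\mathcal V$.

By Markov's inequality, the real and simulated runs agree on an event $\mathcal G\subseteq\mathcal V$ with $\Pr(\mathcal G^c)\le1/200$.

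**Lower bound on the regret.** This domain does not depend on $\zeta_t$. Given $\mathcal V$, the variable $\zeta_t$ is symmetric and independent of $(z_t,s,\mathcal R)$, so the first term of (10) has mean zero. The second term is nonnegative. Lemma 4 and Cauchy–Schwarz give, for each request $t$,

$$
\mathbb E\big[\mathbf 1_{\mathcal G}(|c|-c\tilde z_t)\big]\ge\mathbb E|c|-\mathbb E|\bar c_1|-2\sqrt{\Pr(\mathcal G^c)}\ge\sqrt{2/\pi}-3/\sqrt{200}>1/2.
$$

Some admissible scaled instance therefore has $\text{D-Reg}\ge\varepsilon T/(48\lambda)$. Since $\varepsilon=\Theta(\sqrt{N/(Tqn)})$, this is $\Omega(T^{3/5}\lambda^{-6/5}/\sqrt{qn})$. ∎

## Appendix C. Omitted Details for Adaptive and Interval Dynamic Regret

### C.1 Key Lemmas

Define the combined charge $\hat\ell_t^j=\widehat A_j(t+1)-\widehat A_j(t)$, using the level-$j$ interval that contains $t$.

**Lemma 5.** *For all $j,t$, we have $f_t(y_t^j)\le\hat\ell_t^j\le\max_{\mathcal X}f_t+1$.*

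*Proof.* We use downward induction. Lemma 1 gives the case $j=K$.

For $j<K$, put $\beta=\beta_j$, $r=\hat\ell_t^{j+1}-\ell_t^j$ and $\omega=1-1/Z_j(t)$. The range of $f_t$ on $\mathcal X$ has length at most $1$, so $|r|\le2$. By (3),

$$
\hat\ell_t^j=\hat\ell_t^{j+1}-\frac1\beta\ln\big(1-\omega+\omega e^{\beta r-4\beta^2}\big).
$$

Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, the logarithm is at most $\omega\beta r$. Convexity then gives

$$
\hat\ell_t^j\ge(1-\omega)\hat\ell_t^{j+1}+\omega\ell_t^j\ge f_t(y_t^j).
$$

The logarithm is also at least $\min\{0,\beta r-4\beta^2\}$. Hence $\hat\ell_t^j\le\max\{\hat\ell_t^{j+1},\ell_t^j+4\beta\}$. This is at most $\max_{\mathcal X}f_t+1$, because $\ell_t^j\le\max_{\mathcal X}f_t+1/2$ and $4\beta\le1/2$. ∎

**Lemma 6.** *For every dyadic interval $J\subseteq[T]$ of length $L=2^j$, Algorithm 2 satisfies*

$$
\mathrm{Reg}_J\le O(\sqrt{L\ln T})+(W_j+2\sqrt L)P_J.
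$$

*Proof.* If $L\le64\ln T$, use $\mathrm{Reg}_J\le L$. We may thus assume $\beta_j=\sqrt{(\ln T)/L}$.

For $i<j$, the quantity $Z_i$ starts each interval at $1+1/T$ and is always at least $1$. By (3), the sum of $\hat\ell^i_t-\hat\ell^{i+1}_t$ over a level-$i$ interval is at most $1/(T\beta_i)\le8\cdot2^{i/2}/T$. Lemma 5 therefore gives

$$
\sum_{t\in J}f_t(x_t)\le\sum_{t\in J}\hat\ell_t^j+\frac8T\sum_{i<j}2^{j-i/2}\le\sum_{t\in J}\hat\ell_t^j+28.
$$

For $j<K$, dropping the leading $1$ from $Z_j$ at the end of $J$ gives

$$
\sum_{t\in J}\hat\ell_t^j\le\sum_{t\in J}\ell_t^j+4\beta_jL+\frac{\ln(T+1)}{\beta_j}.
$$

For $j=K$ this inequality is trivial. Finally, Lemma 2 is deterministic when $M=1$, and yields

$$
\sum_{t\in J}\big(\ell_t^j-f_t(u_t)\big)\le\sqrt L+(W_j+2\sqrt L)P_J.
$$

Adding the three inequalities completes the proof. ∎

### C.2 Proofs of Theorems 4 and 5

**Regret.** Fix $I$, and let $L$ be the largest power of two not exceeding $|I|/(1+P_I)$. It exists because $P_I\le|I|-1$. Partition $I$ into at most $|I|/L$ dyadic intervals of length $L$ and at most two of each smaller dyadic length.

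In Theorem 4 we have $P_I=0$, and in Theorem 5 we have $W_j\le2^{j/2}$. In either case, Lemma 6 gives

$$
\mathrm{Reg}_I\le O\Big(\Big(\frac{|I|}{\sqrt L}+\sqrt L\Big)\sqrt{\ln T}\Big)+3\sqrt L\,P_I=O\big(\sqrt{|I|(1+P_I)\ln T}\big).
$$

**Projection complexity.** Suppose the anchors and values of all completed blocks in the current segments are stored. By (2), each $A_j(\tau)$ then costs at most one projection, and the call for $\tau=t$ also returns $x_t^j$. Recursion (3) uses only the times listed in Step 2. These steps cost at most $(K+1)(K+2)/2$ projections per request.

In Theorem 4 each segment is a single block, so there is no further cost.

In Theorem 5, a level-$j$ segment has $2^{\lceil j/2\rceil}$ blocks. Each completed block is processed at most once, and only if its segment contains a request. At most $\min\{n,2T/2^j\}$ level-$j$ segments do so. The total additional cost is

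$$
\sum_{j=0}^K2^{\lceil j/2\rceil}\min\{n,2T/2^j\}=O(n\sqrt B),
$$

as follows by splitting the sum at $2^j=B$ into two geometric series. ∎
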